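\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\cS{\mathcal{S}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cR{\mathcal{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\oR}{\overline{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Variable-length codes for unifilar channels with feedback: a short proof of the error-exponent upper bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anastasopoulos and Wu extended Burnashev's upper bound $C_1(1-\oR/C)$ on the error exponent of variable-length feedback codes to unifilar channels. We give a short proof of their theorem in the same setting: finite alphabets, a strictly positive kernel, and a capacity $C>0$ that does not depend on the initial state. The proof examines the posterior odds of the transmitted message at two deterministic times, using the inequalities of Markov and Chebyshev. It needs no Fano inequality, no auxiliary stopping time and no optional stopping theorem. It also bounds the decoding time in probability, and the bound on the exponent follows by taking the mean.
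\end{abstract}

\section{Introduction}
\label{sec:intro}

Feedback can greatly improve the reliability of communication when the receiver is free to choose the decoding time. The achievability side of this problem has simple solutions. Converses have been harder, because they must cover every stopping rule, and channel memory adds to the difficulty.

For discrete memoryless channels (DMCs), Burnashev~\cite{Bu76} showed that the best exponent at average rate $\oR$ is $C_1(1-\oR/C)$. Here $C$ is the capacity and $C_1$ is the largest divergence between two output distributions. Yamamoto and Itoh~\cite{YaIt79} attained this exponent with a two-phase scheme. Burnashev's converse joins the posterior entropy and its logarithm into one submartingale. The simplest converse known to us is that of Berlin, Nakibo\u{g}lu, Rimoldi and Telatar~\cite{BeNaRiTe09}, who cut the transmission at the random time when some message first becomes very likely. They bound the first part by Fano's inequality and optional stopping. They then control the overshoot at the cut, partition the messages into two sets, and bound the second part as a sequential test, again by optional stopping. Yavas~\cite{Ya26} has recently obtained a sharp second-order converse for DMCs by a finer analysis of the posterior.

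For channels with memory, Como, Y\"uksel and Tatikonda~\cite{CoYuTa09} extended the method of~\cite{BeNaRiTe09} to Markov channels whose state is known at both ends. Anastasopoulos and Wu~\cite{AnWu17} treated unifilar channels, whose state is hidden from the receiver, through a multi-step version of Burnashev's submartingale. Heidari, Anastasopoulos and Pradhan~\cite{HeAnPr22} applied entropy drifts to more general state processes.

In this paper we reprove the main theorem of~\cite{AnWu17}, with the same constants, for unifilar channels with a strictly positive kernel and a positive capacity independent of the initial state. The idea is to fix two times in advance. With $K$ message bits, the true message is unlikely to have even odds much before time $K/C$. From then on, its log-odds grow at rate at most $C_1$. A correct decision by a scheme with error probability $P_e$ is unlikely unless the log-odds have reached about $\log(1/P_e)$. Hence such a scheme rarely stops much before time
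\[
\frac{K}{C}+\frac{\log(1/P_e)}{C_1}.
\]
The two estimates on the odds concern only the encoder, so the stopping rule enters through a single inequality. Since the cut is deterministic, there is no overshoot to control and no partition to construct. The steps of~\cite{BeNaRiTe09} listed above are therefore avoided even for a DMC. Memory is handled by one lemma on blocks of fixed length.

The ingredients have a long history. The two phases are those of~\cite{Bu76,YaIt79,BeNaRiTe09}. The log-odds of the true message are a standard tool in achievability proofs~\cite{Bu76,NaJaWi15}. The first estimate is Wolfowitz's strong-converse argument~\cite{Wo78}, applied to input strategies in the manner of Shannon~\cite{Sh58}. The second is the usual strong-converse argument for Stein's lemma, and the treatment of the decision is Wald's change of measure~\cite{Wa45}. The closest precedent for a deterministic cut is the work of Nakibo\u{g}lu and Zheng~\cite{NaZh12}. They extend the straight-line bound of~\cite{ShGaBe67} to fixed-length feedback codes with erasures on DMCs, and recover Burnashev's exponent for codes with vanishing erasure probability. Lalitha and Javidi~\cite{LaJa20} bound almost-fixed-length codes by comparison with such codes, and a fixed-time change of measure also appears in an auxiliary lemma of~\cite{Ya26}. Our contribution is to combine these ideas into a direct proof that covers arbitrary stopping times and unifilar channels.

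Section~\ref{sec:model} fixes the model, and Section~\ref{sec:bound} states three lemmas and the theorem. Section~\ref{sec:C_1}, which the proof does not need, expresses $C_1$ through a finite dynamic program. Section~\ref{sec:conclusions} concludes, and the appendices contain the proofs.

\section{Channel Model and preliminaries}
\label{sec:model}

We work in the setting of~\cite{AnWu17}, with logarithms to base $2$. The input, output and state alphabets $\cX,\cY,\cS$ are finite, and both terminals know the initial state $s_1$. Given the past and the current input, $Y_t$ has law $Q(\cdot|X_t,S_t)$, and the next state is $S_{t+1}=g(S_t,X_t,Y_t)$. The kernel $Q$ is strictly positive, and we put $\beta=-\log\min_{y,x,s}Q(y|x,s)$. The capacity is~\cite{PeCuVaWe08}
\begin{equation}\label{eq:capacity}
C=\lim_{N\to\infty}\ \sup_{(p(x_t|s_t,y^{t-1}))_{t\geq1}}\frac1N\sum_{t=1}^N I(X_t,S_t;Y_t|Y^{t-1},S_1=s_1).
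\end{equation}
We assume that this limit exists and has the same value $C>0$ for every $s_1$. This is the ergodicity assumption of~\cite{AnWu17} in the form used there, where~\eqref{eq:capacity} is applied after an arbitrary history.

The message $W$ is uniform on a set of size $M=2^K\geq2$. The input is $X_t=e_t(W,Y^{t-1},V_t,s_1)$, where the i.i.d.\ sequence $V=(V_t)_{t\geq1}$ is common randomness independent of $W$. We show all of $V$ to the receiver at time zero, which only enlarges the class of decoders, and write $\cF_t=\sigma(V,Y^t)$. The receiver stops at an $(\cF_t)$-stopping time $T$ with $0<\EE[T]<\infty$ and outputs an $\cF_T$-measurable estimate $\hat W$. We set
\[
\oR=\frac{K}{\EE[T]},\qquad P_e=P(\hat W\neq W),\qquad L=-\log P_e .
\]
Every output string is possible under every message, so $P_e>0$. The maps $e_t$ are defined for all $t$, and we let the channel keep running after time $T$. This affects neither $T$ nor $P_e$.

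The second channel constant, introduced in~\cite{AnWu17}, is
\begin{equation}\label{eq:defC1}
C_1=\sup\ \limsup_{N\to\infty}\ \max_{(e_i)_{i=t+1}^{t+N}}\frac1N
D\big(P_{Z|W=k,y^t,v^t,s_1}\,\big\|\,P_{Z|W\neq k,y^t,v^t,s_1}\big),
\qquad Z=(Y_{t+1}^{t+N},V_{t+1}^{t+N}).
\end{equation}
The supremum is over the message $k$ and the history, that is, over $s_1,t,y^t,v^t$ and the past encoders $e_1,\dots,e_t$.

An \emph{$N$-step strategy} is a tuple $f$ of maps $f_i:\cY^{i-1}\to\cX$, $1\leq i\leq N$. There are finitely many of them. Let $P_{s,f}$ be the law of the $N$ outputs when the channel starts in state $s$ and is driven by $f$. These laws, and all their mixtures, take values in $[2^{-N\beta},1]$. A pair of states $(s,s')$ is \emph{reachable} if two input strings, with a common initial state and a common output string, lead to $s$ and to $s'$. We write $\cR$ for the set of reachable pairs.

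\section{Error-exponent upper bound}
\label{sec:bound}

We follow the posterior and the log-odds of the transmitted message,
\[
\Pi_t(w)=P(W=w|\cF_t),\qquad \Lambda_t=\log\frac{\Pi_t(W)}{1-\Pi_t(W)} .
\]
The log-odds are finite because $Q$ is positive. Lemma~\ref{lemma:decision} says that a decision requires large odds. Lemma~\ref{lemma:block} turns the limits $C$ and $C_1$ into bounds for a single block, and Lemma~\ref{lemma:growth} uses these bounds to limit the growth of the odds. Theorem~\ref{th:main} compares what is required with what is possible.

\begin{lemma}\label{lemma:decision}
For every integer $n\geq0$ and every real $b$,
\begin{equation}
P(T\leq n,\ \Lambda_n\leq b)\leq(1+2^b)P_e .
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:decision}.
\end{IEEEproof}

The next lemma is the only place where the definitions of $C$ and $C_1$ are used.

\begin{lemma}\label{lemma:block}
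For every $\epsilon>0$ there are an integer $N\geq 1$ and a mixture $P^\star$ of the laws $P_{s,f}$ such that, for all $N$-step strategies $f,f'$,
\begin{subequations}
\begin{align}
D(P_{s,f}\|P^\star)&\leq N(C+\epsilon/2) &&\text{for all } s\in\cS, \label{eq:blockC}\\
D(P_{s,f}\|P_{s',f'})&\leq N(C_1+\epsilon/2) &&\text{for all } (s,s')\in\cR. \label{eq:blockC1}
\end{align}
\end{subequations}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:block}.
\end{IEEEproof}

For a DMC one can take $N=1$. Then~\eqref{eq:blockC} is the familiar property of the capacity-achieving output law, and~\eqref{eq:blockC1} holds by the definition of $C_1$.

\begin{lemma}\label{lemma:growth}
Let $0<\epsilon<1$, take $N$ from Lemma~\ref{lemma:block}, and put $c=2N\beta^2/\epsilon^2+\log(4/\epsilon)$. For every encoder and all multiples $0\leq m\leq n$ of $N$,
\begin{subequations}
\begin{align}
P\big(\log\Pi_m(W)>m(C+\epsilon)-K+2c\big)&\leq\epsilon/2, \label{eq:phase1}\\
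P\big(\Lambda_n-\Lambda_m>(n-m)(C_1+\epsilon)+c\big)&\leq\epsilon/4. \label{eq:phase2}
\end{align}
\end{subequations}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:growth}.
\end{IEEEproof}

Note that~\eqref{eq:phase2} holds whatever the posterior is at time $m$. This is why the cut can be fixed in advance: there is no need to locate the moment at which one phase gives way to the other.

\begin{theorem}\label{th:main}
Consider a unifilar channel with a strictly positive kernel whose capacity~\eqref{eq:capacity} is positive and independent of the initial state. For every $\epsilon>0$ there is a constant $\Gamma$, depending only on $\epsilon$ and the channel, such that every scheme with $2^K$ messages satisfies
\begin{equation}\label{eq:prob}
P\left(T\leq\frac{K}{C+\epsilon}+\frac{L}{C_1+\epsilon}-\Gamma\right)\leq P_e+\epsilon
\end{equation}
and
\begin{equation}\label{eq:main}
-\frac{\log P_e}{\EE[T]}\leq C_1\Big(1-\frac{\oR}{C}\Big)+U ,
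\end{equation}
where
\begin{equation}\label{eq:U}
U=\epsilon\Big(1+\frac{C_1\oR}{C^2}\Big)+(C_1+\epsilon)\Big(\frac{P_e+\epsilon}{1-P_e-\epsilon}+\frac{\Gamma\oR}{K}\Big)
\qquad\text{if } P_e+\epsilon<1,
\end{equation}
and $U=\oR(L/K+C_1/C)$ otherwise. For fixed $\oR$ and $\epsilon<1$, the term $U$ converges as $K\to\infty$ and $P_e\to0$, jointly or in either order, and its limit is $O(\epsilon)$ as $\epsilon\to0$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

Inequality~\eqref{eq:main}, with the iterated limit $\lim_{P_e\to0}\lim_{K\to\infty}U=o_\epsilon(1)$, is~\cite[Theorem~1]{AnWu17}. The joint limit shows that any sequence of schemes with $K\to\infty$, $P_e\to0$ and rates tending to $\oR\leq C$ has exponent at most $C_1(1-\oR/C)$. No relation between $K$ and $P_e$ is required.

\section{Evaluation of $C_1$}
\label{sec:C_1}

Let $d_N(s,s')=\max_{f,f'}D(P_{s,f}\|P_{s',f'})$, where the maximum is over $N$-step strategies. With $d_0=0$, the chain rule for divergence gives
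\begin{equation}\label{eq:dp}
d_N(s,s')=\max_{x,x'}\Big\{D\big(Q(\cdot|x,s)\|Q(\cdot|x',s')\big)+\sum_yQ(y|x,s)\,d_{N-1}\big(g(s,x,y),g(s',x',y)\big)\Big\}.
\end{equation}
This is the finite Markov decision process (MDP) used in~\cite{AnWu17} to bound $C_1$ from above. On reachable pairs it is exact:
\begin{equation}\label{eq:exact}
C_1=\max_{(s,s')\in\cR}\ \limsup_{N\to\infty}\frac{d_N(s,s')}{N}.
\end{equation}
The inequality ``$\geq$'' is shown in Appendix~\ref{app:block}. For the reverse, condition in~\eqref{eq:defC1} on $V_{t+1}^{t+N}$, whose law is the same under both hypotheses. The first output law is then some $P_{s,f}$, and the second is a mixture of laws $P_{s',f'}$ with $(s,s')\in\cR$. By convexity the divergence is at most $\max_{\cR}d_N$. Since $\cR$ is finite, this maximum commutes with the $\limsup$.

In~\cite{AnWu17}, $C_1$ is also expressed as the largest value, over all initial conditions, of an MDP whose state includes a belief on $\cS$. Started at a point mass and restricted to deterministic actions, that MDP reduces to~\eqref{eq:dp}, so its largest value is at least~\eqref{eq:exact}. Lemma~\ref{lemma:block} remains true when $C_1$ is increased. Hence Theorem~\ref{th:main} holds with either expression for $C_1$.

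\section{Conclusions}
\label{sec:conclusions}

For the unifilar channels of Section~\ref{sec:model}, the straight-line bound follows from two fixed-time estimates on the odds of the true message and one change of measure at the decision. The same argument bounds the lower tail of the decoding time. The constant $\Gamma$ depends on how fast the limits~\eqref{eq:capacity} and~\eqref{eq:defC1} are approached. We have not addressed second-order terms or achievability.

\appendices

\section{Proof of Lemma~\ref{lemma:decision}}\label{app:decision}

On $\{T\leq n\}$ the estimate $\hat W$ is determined by $\cF_n$. Hence the event $A=\{T\leq n,\ \Pi_n(\hat W)\leq2^b(1-\Pi_n(\hat W))\}$ belongs to $\cF_n$, and
\[
P(A,\ \hat W=W)=\EE[1_A\Pi_n(\hat W)]\leq2^b\,\EE[1_A(1-\Pi_n(\hat W))]=2^bP(A,\ \hat W\neq W)\leq2^bP_e .
\]
If $T\leq n$ and $\Lambda_n\leq b$, then either $\hat W\neq W$, or $A$ occurs and $\hat W=W$. Adding the two probabilities proves the lemma.

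\section{Proof of Lemma~\ref{lemma:block}}\label{app:block}

We show that each inequality holds for all large $N$.

\emph{Inequality~\eqref{eq:blockC}.} Fix $s$. Draw a strategy $F$ at random and let $Y^N\sim P_{s,F}$. Choose the law of $F$ to maximize $I(F;Y^N)$, and denote the maximum by $I_N(s)$ and the resulting output law by $P^\star_s$. Then
\begin{equation}\label{eq:kkt}
D(P_{s,f}\|P^\star_s)\leq I_N(s)\qquad\text{for every } f .
\end{equation}
This is the usual optimality condition~\cite[Theorem~4.5.1]{Ga68}: if the law of $F$ is moved toward the point mass at $f$, the mutual information has derivative $D(P_{s,f}\|P^\star_s)-I_N(s)$, which cannot be positive.

The pair $(X_t,S_t)$ is a function of $(F,Y^{t-1})$, and given $(F,Y^{t-1})$ the output $Y_t$ has law $Q(\cdot|X_t,S_t)$. Therefore
\[
I_N(s)=\sum_{t=1}^NI(F;Y_t|Y^{t-1})=\sum_{t=1}^NI(X_t,S_t;Y_t|Y^{t-1}).
\]
The $t$-th term depends only on the law of $(X_t,S_t,Y^t)$. By induction on $t$, the policy $p(x_t|s_t,y^{t-1})=P(X_t=x_t|S_t=s_t,Y^{t-1}=y^{t-1})$ produces the same laws, because $S_{t+1}$ is a function of $(S_t,X_t,Y_t)$. So~\eqref{eq:capacity} gives $\limsup_N I_N(s)/N\leq C$. Now take $P^\star=|\cS|^{-1}\sum_sP^\star_s$. By~\eqref{eq:kkt}, $D(P_{s,f}\|P^\star)\leq I_N(s)+\log|\cS|$, and~\eqref{eq:blockC} follows for large $N$.

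\emph{Inequality~\eqref{eq:blockC1}.} Let $(s,s')$ be reached by the input strings $x^t$ and $\tilde x^t$ with output $y^t$. In~\eqref{eq:defC1}, let message $k$ send $x^t$ and then follow $f$, and let every other message send $\tilde x^t$ and then follow $f'$. The divergence in~\eqref{eq:defC1} is then $D(P_{s,f}\|P_{s',f'})$. Hence
\[
\limsup_{N\to\infty}\frac1N\max_{f,f'}D(P_{s,f}\|P_{s',f'})\leq C_1 .
\]
Since $\cR$ is finite, \eqref{eq:blockC1} follows for large $N$.

\section{Proof of Lemma~\ref{lemma:growth}}\label{app:growth}

We use Chebyshev's inequality in the following form. Let $\xi_1,\dots,\xi_k$ be adapted to a filtration, with $|\xi_i|\leq N\beta$ and with conditional means, given the past, at most $N(\gamma+\epsilon/2)$. Subtracting the conditional means leaves uncorrelated terms of variance at most $N^2\beta^2$. Since $(u+v)^2\geq4uv$,
\begin{equation}\label{eq:cheb}
P\Big(\sum_{i=1}^k\xi_i>kN(\gamma+\epsilon)+c\Big)\leq\frac{kN^2\beta^2}{(kN\epsilon/2+c)^2}\leq\frac{N\beta^2}{2\epsilon c}\leq\frac\epsilon4 .
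\end{equation}

Below, $t$ runs over multiples of $N$. Let $B_t=Y_{t+1}^{t+N}$ and $\cG_t=\sigma(W,V,Y^t)$. Given $(V,Y^t)$, each message $w$ determines the state $S_{t+1}$ and the strategy for the next block. So the law $P^w_t$ of $B_t$ given $\cF_t$ and $W=w$ is one of the $P_{s,f}$, and the states belonging to any two messages form a reachable pair. The law of $B_t$ is $P^W_t$ given $\cG_t$, and it is $\overline P_t=\sum_w\Pi_t(w)P^w_t$ given $\cF_t$. Bayes' rule reads
\begin{equation}\label{eq:bayes}
\Pi_{t+N}(w)=\Pi_t(w)\,P^w_t(B_t)/\overline P_t(B_t).
\end{equation}

\emph{Inequality~\eqref{eq:phase1}.} Iterating~\eqref{eq:bayes} from $\Pi_0(W)=2^{-K}$ gives
\[
K+\log\Pi_m(W)=\sum_{t<m}\log\frac{P^W_t(B_t)}{P^\star(B_t)}+\log\prod_{t<m}\frac{P^\star(B_t)}{\overline P_t(B_t)} .
\]
Each term of the sum is at most $N\beta$ in absolute value and has mean $D(P^W_t\|P^\star)$ given $\cG_t$. By~\eqref{eq:blockC} and~\eqref{eq:cheb}, the sum exceeds $m(C+\epsilon)+c$ with probability at most $\epsilon/4$. Each factor of the product has mean one given $\cF_t$, so the product has mean one. By Markov's inequality, its logarithm exceeds $c$ with probability at most $2^{-c}\leq\epsilon/4$. The two bounds give~\eqref{eq:phase1}.

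\emph{Inequality~\eqref{eq:phase2}.} By~\eqref{eq:bayes},
\[
\Lambda_{t+N}-\Lambda_t=\log\frac{P^W_t(B_t)}{\sum_{j\neq W}\alpha_jP^j_t(B_t)},\qquad \alpha_j=\frac{\Pi_t(j)}{1-\Pi_t(W)},
\]
where the weights $\alpha_j$, $j\neq W$, are $\cG_t$-measurable and sum to one. This increment is at most $N\beta$ in absolute value. By convexity of divergence and~\eqref{eq:blockC1}, its mean given $\cG_t$ is
\[
D\Big(P^W_t\,\Big\|\sum_{j\neq W}\alpha_jP^j_t\Big)\leq\sum_{j\neq W}\alpha_jD(P^W_t\|P^j_t)\leq N(C_1+\epsilon/2).
\]
Applying~\eqref{eq:cheb} to the blocks between $m$ and $n$ gives~\eqref{eq:phase2}.

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

If $P_e+\epsilon\geq1$, both inequalities are trivial, so assume $P_e+\epsilon<1$. Take $N$ and $c\geq2$ from Lemma~\ref{lemma:growth}, and put
\[
\tau=\frac{K}{C+\epsilon}+\frac{L}{C_1+\epsilon},\qquad \Gamma=\frac{7c}{\epsilon}+2N .
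\]
Write $\lfloor x\rfloor_N$ for the largest multiple of $N$ not exceeding $x$. Lemma~\ref{lemma:decision} with $b=L-c$ gives, for every $n$,
\[
P(T\leq n)\leq P_e+\epsilon/4+P(\Lambda_n>L-c).
\]
To prove~\eqref{eq:prob}, it suffices to find $n\geq\tau-\Gamma$ for which the last probability is at most $3\epsilon/4$.

Suppose $K\geq5c$, and choose
\[
m=\Big\lfloor\frac{K-5c}{C+\epsilon}\Big\rfloor_N,\qquad n=m+\Big\lfloor\frac{L}{C_1+\epsilon}\Big\rfloor_N\geq\tau-\Gamma .
\]
By Lemma~\ref{lemma:growth}, with probability at least $1-3\epsilon/4$ we have both $\Pi_m(W)\leq2^{-3c}$ and $\Lambda_n-\Lambda_m\leq L+c$. The first implies $\Lambda_m\leq1-3c\leq-2c$, so $\Lambda_n\leq L-c$.

If $K<5c$, the first phase can be skipped. We may assume $\tau\geq\Gamma$, since otherwise the event in~\eqref{eq:prob} is empty, and this forces $L\geq2c$. Choose $m=0$ and $n=\lfloor(L-2c)/(C_1+\epsilon)\rfloor_N\geq\tau-\Gamma$. Since $\Lambda_0=-\log(M-1)\leq0$, inequality~\eqref{eq:phase2} gives $P(\Lambda_n>L-c)\leq\epsilon/4$. This proves~\eqref{eq:prob}.

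Because $T\geq0$, inequality~\eqref{eq:prob} implies $\EE[T]\geq(1-P_e-\epsilon)(\tau-\Gamma)$. Solving for $L$ and dividing by $\EE[T]=K/\oR$, we obtain
\[
\frac{L}{\EE[T]}\leq(C_1+\epsilon)\Big(1-\frac{\oR}{C+\epsilon}+\frac{P_e+\epsilon}{1-P_e-\epsilon}+\frac{\Gamma\oR}{K}\Big).
\]
Together with $\frac{C_1+\epsilon}{C+\epsilon}\geq\frac{C_1}{C}-\frac{\epsilon C_1}{C^2}$, this gives~\eqref{eq:main} with $U$ as in~\eqref{eq:U}. Finally, $\Gamma$ depends on neither $K$ nor $P_e$. So as $K\to\infty$ and $P_e\to0$, jointly or in either order,
\[
U\longrightarrow\epsilon\Big(1+\frac{C_1\oR}{C^2}+\frac{C_1+\epsilon}{1-\epsilon}\Big)=O(\epsilon).
\]

\end{document}
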